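\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\Rd{{\mathbb R}^d}
\def\bX{{\mathbf X}}
\def\bx{{\mathbf x}}
\def\bV{{\mathbf V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Classification from dependent repeated observations with many classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider classification by a plurality vote over $t$ repeated feature vectors.
For conditionally independent observations and $M$ classes, Afser, Gy\"orfi and Walk
bounded the error probability by a sum of $M-1$ terms of the form $\rho^t$.
We allow hidden Markov dependence with maximal correlation at most $\lambda$, and prove
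the bound $23t^2\Lambda^{t-1}$ for any number of classes, where $\Lambda$ is the positive
root of $\Lambda^2=(1-\lambda)\rho\Lambda+\lambda$.
The exponent is optimal for every $\lambda$ and every nondegenerate confusion matrix.
The factor $t^2$ is optimal already for independent observations.
We also determine, up to absolute constants, the number of repetitions needed for a
prescribed error probability.
The same map $\rho\mapsto\Lambda$ gives the optimal exponent for utility functions with
two moments, and an exact inequality for the Bhattacharyya coefficient of dependent samples.
\end{abstract}

\section{Introduction}

Let $\bX$ be a feature vector in $\Rd$ with label $Y\in\{1,\dots,M\}$.
Write $\PROB_j$ and $\EXP_j$ for probability and expectation given $Y=j$, and $\nu_j$ for
the distribution of $\bX$ under $\PROB_j$.
An elementary classifier $g:\Rd\to\{1,\dots,M\}$ has the confusion matrix
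\[
p_{j,\ell}=\PROB_j\{g(\bX)=\ell\}.
\]
When one feature vector is not enough for a reliable decision, the same object can be
measured $t$ times. The observations $\bV_1,\dots,\bV_t$ are then combined by the
aggregated classifier
\[
\tilde g(\bV_1,\dots,\bV_t)=\argmax_\ell\sum_{i=1}^t\IND_{g(\bV_i)=\ell}.
\]
Put
\begin{equation}\label{rho}
\rho_{j,\ell}=1-(\sqrt{p_{j,j}}-\sqrt{p_{j,\ell}})^2,
\qquad \rho_j=\max_{\ell\ne j}\rho_{j,\ell}.
\end{equation}
Afser, Gy\"orfi and Walk \cite[Theorem 1]{AGW} proved that if the observations are
conditionally i.i.d.\ and $p_{j,j}>p_{j,\ell}$ for all $\ell\ne j$, then
\begin{equation}\label{old}
\PROB\{\tilde g(\bV_1,\dots,\bV_t)\ne Y\}\le\max_j\sum_{\ell\ne j}\rho_{j,\ell}^t .
\end{equation}

This result has two limitations.
Successive readings of a sensor are seldom independent.
Moreover, every wrong label adds at least $(1-p_{j,j})^t$ to the sum, however rarely $g$
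returns it, so the bound becomes empty for large $M$.

In this paper we remove both limitations.
Dependence is measured by a maximal correlation $\lambda\in[0,1)$, and its whole effect on
the worst-case exponent is described by the function
\begin{equation}\label{Lam}
\Lambda(\rho)=\frac{(1-\lambda)\rho+\sqrt{(1-\lambda)^2\rho^2+4\lambda}}{2},\qquad\rho\ge0.
\end{equation}
For the same classifier $\tilde g$ we show that
\[
\PROB\{\tilde g(\bV_1,\dots,\bV_t)\ne Y\}
\le\max_j\min\Big\{\sum_{\ell\ne j}\Lambda(\rho_{j,\ell})^t,\;23\,t^2\Lambda(\rho_j)^{t-1}\Big\}.
\]
Independence corresponds to $\lambda=0$, where $\Lambda(\rho)=\rho$.
Thus the first term contains (\ref{old}), while the second does not involve $M$.

Section 2 proves this inequality and shows that neither the exponent nor the factor $t^2$
can be improved.
Section 3 gives matching upper and lower bounds on the number of repetitions.
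In Section 4 we turn to general utility functions, the subject of Theorem 2 in \cite{AGW},
and in Section 5 to known densities.

\section{Aggregation of dependent observations}

Fix $0\le\lambda<1$ and put $\gamma=1-\lambda$.
We call the observations {\em $\lambda$-dependent} if, under each $\PROB_j$, there is a
Markov chain $Z_1,\dots,Z_t$ such that $\bV_i$ is a function of $Z_i$, each $\bV_i$ has
distribution $\nu_j$, and
\begin{equation}\label{dep}
|\Cov(\phi(Z_i),\psi(Z_{i+1}))|\le\lambda\sqrt{\Var\phi(Z_i)\,\Var\psi(Z_{i+1})}
\end{equation}
for all $i<t$ and all square integrable $\phi,\psi$.
The state spaces are arbitrary, and the chain need not be reversible or homogeneous.
For $\lambda=0$ this means conditionally i.i.d.\ observations.
Stationary chains with absolute spectral gap at least $\gamma$ are covered.
So are the hidden Markov models built on them, because adjoining conditionally independent
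emissions to the states preserves (\ref{dep}).

An important example is the {\em persistent chain}.
Here $\bV_1$ is drawn from $\nu_j$.
At each later step an independent coin decides whether the previous observation is repeated
(probability $\lambda$) or a fresh one is drawn from $\nu_j$ (probability $\gamma$).

The function (\ref{Lam}) is increasing and $\gamma$-Lipschitz, with $\Lambda(1)=1$, and it
solves $\Lambda^2=\gamma\rho\Lambda+\lambda$. This equation implies
\begin{equation}\label{sand}
\Lambda(\rho)^2\le\lambda+\gamma\rho\le\Lambda(\rho),\qquad 0\le\rho\le1.
\end{equation}

Le\'on and Perron \cite{LP} discovered that the persistent chain is extremal for the growth
of exponential moments among finite reversible chains.
Miasojedow \cite{Mia} and Fan, Jiang and Sun \cite{FJS} extended their method to general
chains, and Kachaiev \cite{Kac} gave a short treatment.
Our first lemma is a version of their operator bound. We include a proof of the form we need.

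\begin{lemma}\label{op}
Assume that the observations are $\lambda$-dependent.
Let $w:\Rd\to(0,\infty)$ and $L>0$ satisfy $\lambda w<L$ and
\[
\EXP_j\left\{\frac{\gamma w(\bV_1)}{L-\lambda w(\bV_1)}\right\}\le1 .
\]
Put $w_i=w(\bV_i)$. Then $\EXP_j\prod_{i=1}^tw_i\le L^t$, and for every $\phi\ge0$,
\begin{equation}\label{ends}
\EXP_j\Big\{\phi(\bV_1)\phi(\bV_t)\prod_{i=1}^{t-1}\sqrt{w_iw_{i+1}}\Big\}
\le L^{t-1}\,\EXP_j\{\phi(\bV_1)^2\}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $j$.
Jensen's inequality for $x/(L-\lambda x)$ gives $\EXP w_1\le L$, so the first claim follows
from (\ref{ends}) with $\phi=\sqrt w$.
For $\lambda=0$, (\ref{ends}) follows from independence and the Cauchy--Schwarz inequality.

Let $\lambda>0$, so that $w$ is bounded. Put
\[
\|U\|_*^2=(\EXP U)^2+\lambda\Var U=\gamma(\EXP U)^2+\lambda\EXP U^2 .
\]
If $U$ is a function of $Z_i$ and $W$ is a function of $Z_{i+1}$, then (\ref{dep}) gives
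$|\EXP\{UW\}|\le\|U\|_*\|W\|_*$. By the Cauchy--Schwarz inequality,
\[
\gamma(\EXP\{\sqrt{w_i}U\})^2
\le\EXP\left\{\frac{\gamma w_i}{L-\lambda w_i}\right\}\EXP\{(L-\lambda w_i)U^2\}
\le\EXP\{(L-\lambda w_i)U^2\},
\]
that is, $\|\sqrt{w_i}U\|_*^2\le L\,\EXP U^2$.
Hence the operator
\[
K_iW=\sqrt{w_i}\,\EXP\{\sqrt{w_{i+1}}W\mid Z_i\}
\]
from $L_2(Z_{i+1})$ to $L_2(Z_i)$ has norm at most $L$.
By the Markov property, the left side of (\ref{ends}) equals
$\EXP\{\phi(\bV_1)K_1\cdots K_{t-1}\phi(\bV_t)\}$, and the claim follows.
\end{proof}

The condition of Lemma \ref{op} is nonlinear in $w$.
The next substitution makes it linear.
It also commutes with taking reciprocals, which lets one statistic serve both classes of a
pair. For $r>0$ put
\begin{equation}\label{S}
S_r(u)=\frac{\Lambda(r)u+\lambda}{\Lambda(r)+\lambda u},\qquad u>0.
\end{equation}

\begin{lemma}\label{mob}
The function $S_r$ is strictly increasing, $S_r(1/u)=1/S_r(u)$, and
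$\lambda S_r(u)<\Lambda(r)$. Furthermore,
\begin{equation}\label{lin}
\frac{\gamma S_r(u)}{\Lambda(r)-\lambda S_r(u)}=\frac{\Lambda(r)u+\lambda}{\Lambda(r)r+\lambda}.
\end{equation}
In particular, if $u(\cdot)$ is a positive function with $\EXP_ju(\bV_1)\le r$, then
Lemma \ref{op} applies with $w=S_r(u(\cdot))$ and $L=\Lambda(r)$.
\end{lemma}

\begin{proof}
For any $L>\lambda$ and $s=(Lu+\lambda)/(L+\lambda u)$, one has
\begin{equation}\label{alg}
L-\lambda s=\frac{L^2-\lambda^2}{L+\lambda u}>0,
\qquad
\frac{s}{L-\lambda s}=\frac{Lu+\lambda}{L^2-\lambda^2},
\end{equation}
and $s$ is strictly increasing in $u$.
For $L=\Lambda(r)$, the quadratic equation gives $L^2-\lambda^2=\gamma(Lr+\lambda)>0$,
which yields (\ref{lin}). The reciprocal identity is immediate from (\ref{S}).
\end{proof}

We state the main result for fractional votes, such as estimated a posteriori probabilities.
Let $h_1,\dots,h_M$ be nonnegative functions on $\Rd$ with sum $1$, and put
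\[
N_\ell=\sum_{i=1}^th_\ell(\bV_i),\qquad
p_{j,\ell}=\EXP_jh_\ell(\bV_1),\qquad
P_{e,j}=\PROB_j\Big\{\max_{\ell\ne j}N_\ell\ge N_j\Big\}.
\]
We keep the notation (\ref{rho}).
An elementary classifier corresponds to $h_\ell(\bx)=\IND_{g(\bx)=\ell}$.
Since $P_{e,j}$ counts ties as errors, the rule $\argmax_\ell N_\ell$ has error probability
at most $\max_jP_{e,j}$, however ties are broken.

\begin{theorem}\label{main}
Assume that the observations are $\lambda$-dependent and that $p_{j,j}>p_{j,\ell}$ for all
$\ell\ne j$.

\noindent{\bf a)} For all $t$,
\[
P_{e,j}\le\sum_{\ell\ne j}\Lambda(\rho_{j,\ell})^t .
\]
{\bf b)} For all $t$ and $M$,
\[
P_{e,j}\le e^2(1+2\gamma^2t^2)\,\Lambda(\rho_j)^{t-1}\le23\,t^2\Lambda(\rho_j)^{t-1}.
\]
{\bf c)} For an elementary classifier with $p_{j,j}<1$ and for the persistent chain,
\[
\lim_{t\to\infty}\frac1t\log\PROB_j\{\tilde g(\bV_1,\dots,\bV_t)\ne j\}=\log\Lambda(\rho_j).
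\]
\end{theorem}

\begin{proof}
Put $a=p_{j,j}$. For a set $G$ of labels, write $h_G=\sum_{\ell\in G}h_\ell$ and
$N_G=\sum_{\ell\in G}N_\ell$, and call $\sum_{\ell\in G}p_{j,\ell}$ the mass of $G$.

{\bf a)} Let $G\not\ni j$ have mass $b<a$. For $u>1$ put
\[
r=a/u+bu+1-a-b,\qquad L=\Lambda(r),\qquad s=S_r(u)>1.
\]
The function $F(x)=\gamma s^x/(L-\lambda s^x)$ is convex on $[-1,1]$.
The number $h_G-h_j$ is the convex combination of $1,-1,0$ with weights
$h_G,h_j,1-h_G-h_j$. Therefore (\ref{lin}), used at $u$, $1/u$ and $1$, gives
\[
\EXP_jF(h_G(\bV_1)-h_j(\bV_1))\le bF(1)+aF(-1)+(1-a-b)F(0)=1.
\]
By Lemma \ref{op} with $w=s^{h_G-h_j}$,
\[
\PROB_j\{N_G\ge N_j\}\le\EXP_js^{N_G-N_j}\le\Lambda(r)^t.
\]
Taking the infimum over $u>1$, we obtain
\begin{equation}\label{pair}
\PROB_j\{N_G\ge N_j\}\le\Lambda\big(1-(\sqrt a-\sqrt b)^2\big)^t .
\end{equation}
The union bound over $G=\{\ell\}$ proves a).

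{\bf b)} If $a=1$, then $P_{e,j}=0$. Otherwise put $L=\Lambda(\rho_j)$ and note that
$L\ge\rho_j\ge1-a>0$.

For $\eta>0$, define the {\em $\eta$-grouping} of the wrong labels as follows.
Each label of mass greater than $\eta$ stays single.
The other labels are pooled one by one, and a pool is closed as soon as its mass exceeds $\eta$.
Every pool then has mass at most $2\eta$.
At most one group has mass $\le\eta$, so there are at most $1+(1-a)/\eta$ groups.
Since $N_G\ge N_\ell$ for $\ell\in G$,
\[
P_{e,j}\le\sum_G\PROB_j\{N_G\ge N_j\}.
\]

Choose $\eta=L^2/(2a\gamma^2t^2)$. The number of groups is then at most $1+2\gamma^2t^2/L$.
By (\ref{pair}), a single label contributes at most $L^t$.
A pool of mass $b$ contributes at most $\Lambda(1-a+2\sqrt{ab})^t$.
For $b<a$ this follows from (\ref{pair}), and for $b\ge a$ the bound is at least $1$.
As $2\sqrt{ab}\le2L/(\gamma t)$ and $\Lambda$ is $\gamma$-Lipschitz,
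\[
\Lambda(1-a+2\sqrt{ab})^t\le\Lambda\Big(\rho_j+\frac{2L}{\gamma t}\Big)^t
\le L^t(1+2/t)^t\le e^2L^t.
\]
Summing over the groups and using $L\le1$ proves b).

{\bf c)} The upper bound follows from a).
Let $\ell$ be a most probable wrong label, so that $b=p_{j,\ell}>0$.
On the labels of positive mass, the votes $g(\bV_i)$ form a Markov chain with the positive
transition matrix $Q(x,y)=\lambda\IND_{x=y}+\gamma p_{j,y}$.
Put $f(x)=\IND_{x=\ell}-\IND_{x=j}$, and let $L(s)$ be the Perron root of the matrix
$Q(x,y)s^{f(y)}$.
By Dembo and Zeitouni \cite[Theorem 3.1.2]{DZ}, $(N_\ell-N_j)/t$ satisfies the large
deviation principle with the convex rate function
\[
I(z)=\sup_{s>0}\{z\log s-\log L(s)\}.
\]

Fix $s$ and write $L=L(s)$. A positive right eigenvector $v$ satisfies
\[
(L-\lambda s^{f(x)})v_x=\gamma\sum_yp_{j,y}s^{f(y)}v_y .
\]
Hence $L>\lambda\max\{s,1/s\}$ and
\begin{equation}\label{eig}
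\sum_xp_{j,x}\frac{\gamma s^{f(x)}}{L-\lambda s^{f(x)}}=1.
\end{equation}
With $u=(Ls-\lambda)/(L-\lambda s)>0$, one has $s^k=(Lu^k+\lambda)/(L+\lambda u^k)$ for
$k=-1,0,1$. By (\ref{alg}), equation (\ref{eig}) becomes
\[
L^2=\gamma rL+\lambda,\qquad r=a/u+bu+1-a-b\ge\rho_j .
\]
Thus $L(s)=\Lambda(r)\ge\Lambda(\rho_j)$ for all $s$, and so $I(0)\le-\log\Lambda(\rho_j)$.
Also $I(1)<\infty$, because $L(s)\ge sQ(\ell,\ell)$.
Convexity gives $\inf_{z>0}I(z)\le I(0)$, and therefore
\begin{equation}\label{ld}
\liminf_{t\to\infty}\frac1t\log\PROB_j\{N_\ell>N_j\}\ge\log\Lambda(\rho_j).
\end{equation}
This proves c).
\end{proof}

The works \cite{LP,FJS} determine the exponent in a) and c) implicitly, through an
eigenvalue optimization. Lemma \ref{mob} solves that problem, and shows that the answer
depends on the confusion matrix only through $\rho_j$.
With $a=p_{j,j}$ and $b=\max_{\ell\ne j}p_{j,\ell}$, the explicit Hoeffding inequality of
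\cite{FJS} gives the exponent $\frac{1-\lambda}{1+\lambda}(a-b)^2/2$, whereas
\[
-\log\Lambda(\rho_j)\sim\frac{1-\lambda}{1+\lambda}(\sqrt a-\sqrt b)^2
\qquad\mbox{as }\rho_j\to1.
\]
The ratio is of order $M$ if $a$ is of order $1/M$.
Bernstein inequalities for chains, see Paulin \cite{Pau}, take the variance into account,
but do not give the exact exponent.

For independent votes, the bounds of Aeeneh, Zlatanov and Yu \cite{AZY} and of
Cordero-Encinar and Duncan \cite{CD} grow with $M$, as (\ref{old}) does.
Feng et al.\ \cite{Fen} reduce the number of terms by pooling a tail of labels whose total
mass is below that of the runner-up.
This gains nothing when the wrong labels are equally likely.
Part b) uses their idea with many pools, whose size depends on $t$.

Arnal, Cabannes and Perchet \cite[Theorem 1]{ACP} state the upper bound $\rho_j^t$ with no
factor at all. The next proposition shows that this cannot hold for all $M$ and $t$.
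In fact, for $\lambda=0$ the bound in b) is optimal up to an absolute constant.

\begin{prop}\label{t2}
There is an absolute constant $c>0$ with the following property.
For all $t\ge4$ and $1/2\le a<1$, there are a problem with conditionally i.i.d.\
observations and an elementary classifier with $p_{j,j}=a>p_{j,\ell}$ and $\rho_j=\rho$ for
all $j\ne\ell$, such that every decision based on $\bV_1,\dots,\bV_t$ has error probability
at least $c\,t^2\rho^{t-1}$.
\end{prop}

\begin{proof}
Put $m=\lceil t^2/(1-a)\rceil$, $M=m+1$ and $b=(1-a)/m$.
Let $Y$ be uniform and let $g$ be the identity on $\{1,\dots,M\}$.
Let $\nu_j$ give mass $a$ to $j$ and mass $b$ to every other point.
Then $\rho\le(1-a)(1+2/t)$, so $\rho^{t-1}\le e^2(1-a)^{t-1}$.

Given $Y=j$ and $N_j=2$, the other $t-2$ votes are independent and uniform on $m$ labels.
Two of them coincide with probability at least $1-e^{-x}$, where $x=\binom{t-2}{2}/m$.
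Since $(1-a)/32\le x\le1$, this probability is at least $(1-a)/64$. Thus
\[
P_{e,j}\ge\binom t2a^2(1-a)^{t-2}\,\frac{1-a}{64}\ge\frac{3}{2048e^2}\,t^2\rho^{t-1}.
\]

The a posteriori probability of $\ell$ is proportional to $(a/b)^{N_\ell}$.
Hence the Bayes decision selects the strict winner of the vote if there is one.
If there is none, its conditional error probability is at least $1/2$.
So the Bayes error probability is at least $P_{e,j}/2$.
\end{proof}

\section{Number of repetitions}

The exponent alone does not tell how large $t$ must be for a prescribed error probability
$\epsilon$. Fix an elementary classifier and a class $j$.
Let $a=p_{j,j}$, and let $b_1\ge\dots\ge b_{M-1}$ be the masses of the wrong labels. Put
\[
H_m=(\sqrt a-\sqrt{b_m})^2,\qquad D_m=(a-b_m)\log(a/b_m),
\]
and
\[
T_1=\frac{\log(1/\epsilon)}{\log(1/\Lambda(\rho_j))},\qquad
T_2=\max_{1\le m<M}\frac{\log m}{\gamma D_m},\qquad
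T_3=\frac{\log(1/a)}{a\log(1/\lambda)},
\]
where a fraction with infinite denominator is $0$.
These quantities correspond to three ways of losing the vote: to the runner-up, to one of
many weaker labels, or to one long run of a wrong label.

\begin{theorem}\label{size}
Assume that $b_1<a<1$ and $0<\epsilon\le(1-a)^4/16$. Put $T=\max\{T_1,T_2,T_3\}$.

\noindent{\bf a)} If $t\ge1024\,T$, then $P_{e,j}\le\epsilon$ for all $\lambda$-dependent
observations.

\noindent{\bf b)} If $P_{e,j}\le\epsilon$ for the persistent chain, then $t\ge T/8$.
\end{theorem}

\begin{proof}
Write $\rho=\rho_j=1-H_1$, and recall that $\rho\ge1-a$.

{\bf a)} If $a\ge15/16$, apply (\ref{pair}) to the set of all wrong labels.
Since $2\sqrt{a(1-a)}\le(1-a)^{1/4}\le\rho^{1/4}$, (\ref{sand}) and concavity give
\[
P_{e,j}\le(\lambda+\gamma\rho^{1/4})^{t/2}\le(\lambda+\gamma\rho)^{t/8}
\le\Lambda(\rho)^{t/8}\le\epsilon .
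\]
Now let $a<15/16$. Then $\log(1/\Lambda(\rho))\le-\log(1-\gamma H_1)\le16\gamma H_1$.
Hence the assumption on $t$ implies
\begin{equation}\label{ass}
\begin{gathered}
\gamma ta\ge\gamma tH_m\ge64\log(1/\epsilon),\\
\gamma tD_m\ge1024\log m,\qquad
ta\log(1/\lambda)\ge1024\log(1/a).
\end{gathered}
\end{equation}

We first bound the number of votes for a set $G$ of mass $b$.
For $u>0$ put $s=u/(\gamma+\lambda u)$ and $L=1+\gamma b(u-1)$.
Let $w(\bx)=s$ if $g(\bx)\in G$, and $w(\bx)=1$ otherwise.
Then $\lambda w<\min\{1,L\}$ and $(w-1)(L-1)\ge0$, so
\[
\frac{\gamma w}{L-\lambda w}\le\frac{\gamma w}{1-\lambda w}\cdot\frac{\gamma}{L-\lambda}.
\]
The first factor on the right takes the values $u$ and $1$, with mean
$1+b(u-1)=(L-\lambda)/\gamma$. Thus Lemma \ref{op} gives
\begin{equation}\label{mgf}
\EXP_js^{N_G}\le e^{\gamma tb(u-1)} .
\end{equation}
For $G=\{j\}$ and $u=2/3$, this yields
\begin{equation}\label{low}
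\PROB_j\{N_j\le ta/2\}\le(1+\gamma/2)^{ta/2}e^{-\gamma ta/3}\le e^{-\gamma ta/12}\le\epsilon^5 .
\end{equation}

Call $G$ {\em light} if $\theta=\sqrt{b/a}\le1/5$.
In that case $\lambda+\gamma\theta\le e^{-4\gamma\theta}$ and
$\lambda+\gamma\theta\le\max\{\lambda,\theta\}^{1/2}$.
The latter follows from $\lambda+\gamma\theta\le2\max\{\lambda,\theta\}$ if $\lambda\le1/4$,
and from $1-4\gamma/5\le\sqrt\lambda$ if $\lambda>1/4$.
So (\ref{mgf}) with $u=1/\theta$ gives
\begin{equation}\label{light}
\begin{split}
\PROB_j\{N_G\ge ta/2\}
&\le(\lambda+\gamma\theta)^{ta/2}e^{\gamma ta\theta}
\le(\lambda+\gamma\theta)^{ta/4}\\
&\le\lambda^{ta/8}+(b/a)^{ta/16}.
\end{split}
\end{equation}
For $b=0$ this is trivial.

Take the $\eta$-grouping with $\eta=a^2/50$.
It has at most $51/a^2$ groups, and all its pools are light.
If $N_j>ta/2$, an error requires that a light group reaches $ta/2$, or that a single label
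which is not light reaches $N_j$.

For a label of mass $b_m>a/25$, the inequality $\log x\le x-1$ gives
$D_m\le2(1+\sqrt{a/b_m})H_m\le12H_m$.
By (\ref{ass}), $\gamma tH_m\ge32\log(m/\epsilon)$.
By (\ref{pair}) and (\ref{sand}), this label reaches $N_j$ with probability at most
$e^{-\gamma tH_m/2}\le(\epsilon/m)^2$.

For the light groups we bound the two terms of (\ref{light}) by (\ref{ass}).
Since $\log(1/\lambda)\ge\gamma$, we have $ta\log(1/\lambda)\ge32\log(1/(a\epsilon))$, so
the first term is at most $(a\epsilon)^4$.
For a pool, the second term is at most $(a/25)^{4\log(1/\epsilon)}\le(a\epsilon)^4$.
For a single label of mass $b_m$, it is at most $(\epsilon/m)^2$, because
\[
ta\log(a/b_m)\ge\max\{ta,tD_m\}\ge32\log(m/\epsilon).
\]
Together with (\ref{low}) and $\epsilon\le1/16$, these bounds give
\[
P_{e,j}\le\epsilon^5+102\,a^2\epsilon^4+\sum_{m\ge1}(\epsilon/m)^2\le\epsilon .
\]

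{\bf b)} Let $P$ be the joint distribution, given $Y=j$, of the coin tosses and of the votes
on the fresh draws. Let $W_\ell$ be the event that $\ell$ is the strict winner.
For $\ell\ne j$, let $P^{(\ell)}$ be obtained from $P$ by exchanging the labels $j$ and $\ell$.
Then
\[
P^{(\ell)}(W_\ell)=P(W_j)\ge1-\epsilon,\qquad\sum_{\ell\ne j}P(W_\ell)\le\epsilon .
\]

First let $\ell$ be the runner-up.
The Bhattacharyya coefficient $\sum\sqrt{PP^{(\ell)}}$ equals
$\rho(\lambda+\gamma\rho)^{t-1}$.
The Cauchy--Schwarz inequality on $W_j$ and on its complement bounds it by $2\sqrt\epsilon$.
As $\rho\ge1-a\ge2\epsilon^{1/4}$,
\begin{equation}\label{bh}
(1-\gamma H_1)^{t-1}=(\lambda+\gamma\rho)^{t-1}\le\epsilon^{1/4}\le1/2 .
\end{equation}
By (\ref{sand}), this gives $t\ge T_1/8$.
Since $1-\gamma H_1\ge1-\gamma a\ge\lambda^a$, (\ref{bh}) also gives
\begin{equation}\label{aux}
\gamma ta\ge1/2,\qquad ta\log(1/\lambda)\ge\log2 .
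\end{equation}

Next fix $m$ with $b_m>0$.
Among the $m$ most probable wrong labels, some $\ell$ has $P(W_\ell)\le\epsilon/m$.
The expected number of fresh draws is $1+\gamma(t-1)\le3\gamma t$.
Each of them contributes at most $D_m$ to the Kullback--Leibler divergence of $P^{(\ell)}$
from $P$. The data processing inequality for the event $W_\ell$ implies
\[
3\gamma tD_m\ge(1-\epsilon)\log(m/\epsilon)-\log2\ge\tfrac{15}{16}\log m .
\]
Hence $t\ge T_2/4$.

Finally let $\lambda>0$. We claim that
\begin{equation}\label{run}
4ta\log(1/\lambda)\ge\log\frac1{12a}.
\end{equation}
We may assume $a\le1/6$. Put $k=\lceil4ta\rceil$, so that $k\le6ta$ by (\ref{aux}).
There are $n=\lfloor t/k\rfloor\ge1/(12a)$ disjoint blocks of $k$ consecutive times.
Independently of the others, each block has probability $\lambda^{k-1}$ of containing no
fresh draw after its first position.
If $n\lambda^{k-1}\ge1$, such a block exists with probability at least $1-1/e$.
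Given the coin tosses, the first such block carries a wrong label with probability
$1-a\ge5/6$.
Markov's inequality gives $P\{N_j>k\}\le1/4$, so we would have
\[
P_{e,j}\ge\tfrac56(1-1/e)-\tfrac14>\epsilon .
\]
Therefore $n\lambda^{k-1}<1$, which implies (\ref{run}).
Adding four times the second inequality of (\ref{aux}) to (\ref{run}) gives $t\ge T_3/8$.
\end{proof}

Theorem \ref{size} improves on (\ref{old}) for independent observations, too.
Suppose that $a\le1/2$ and that all wrong labels have mass at most $a^2$.
Since $mb_m\le1$, we have $\log m\le2\log(a/b_m)$.
Hence $T$ is of order $a^{-1}\log(1/\epsilon)$ for $\lambda=0$, while (\ref{old}) asks for
order $a^{-1}\log(M/\epsilon)$ observations.
For $\lambda=1/2$, the order of $T$ becomes $a^{-1}\log(1/(a\epsilon))$.
Thus a fixed amount of dependence can increase the necessary $t$ by an unbounded factor,
although here it changes the exponent only by a bounded one.

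\section{Classification by utility functions}

Now let $h_1,\dots,h_M$ be real functions, integrable with respect to every $\nu_j$, and
suppose that
\[
\delta=\min_{j\ne\ell}\EXP_j\{h_j(\bV_1)-h_\ell(\bV_1)\}>0 .
\]
Theorem 2 of \cite{AGW} gives an exponential rate for the rule
$\argmax_\ell\sum_ih_\ell(\bV_i)$, provided that the observations are conditionally
independent and the utilities are bounded or have exponential moments.

Under dependence this rule can lose its exponential rate.
Take the persistent chain with $\lambda>0$, and suppose that $\xi=h_\ell-h_j$ is not
essentially bounded from above under $\nu_j$.
Put $\mu=\EXP_j|\xi(\bV_1)|$ and fix $0<\alpha<1$.
The rule errs if $\xi(\bV_1)>2\mu/\alpha$, the first draw is kept for exactly
$\lceil\alpha t\rceil$ steps, and the remaining values of $\xi$ have sum at least $-2t\mu$.
By Markov's inequality, this has probability at least
$\frac12\gamma\lambda^{\alpha t}\,\PROB_j\{\xi(\bV_1)>2\mu/\alpha\}$.
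As $\alpha$ is arbitrary, the error exponent is $0$.
A related obstruction appears in \cite[Theorem 2.4]{FJS}.

We therefore transform the utility differences before adding them.
Memoryless transformations of dependent data were optimized for signal-to-noise criteria by
Sauder and Geraniotis \cite{SG}, and logarithmic ones were used against heavy tails by
Catoni \cite{Cat}. Lemma \ref{mob} leads to one with the best possible error exponent.
For $\beta>0$ and $0<\rho<1$, put
\[
u_{j,\ell}=\beta(h_\ell-h_j)+\sqrt{1+\beta^2(h_\ell-h_j)^2},
\]
and define
\begin{equation}\label{rule}
\check g(\bV_1,\dots,\bV_t)=j
\quad\mbox{if}\quad
\sum_{i=1}^t\log S_\rho(u_{j,\ell}(\bV_i))<0\ \mbox{ for all }\ell\ne j .
\end{equation}
Since $u_{\ell,j}=1/u_{j,\ell}$, at most one $j$ qualifies. If none does, put $\check g=1$.
The rule uses the bound $\lambda$, but not the transition probabilities.

\begin{theorem}\label{util}
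Assume that the observations are $\lambda$-dependent and that $\delta>0$.

\noindent{\bf a)} There are $\beta>0$ and $0<\rho<1$ such that, for all $t$,
\[
\PROB\{\check g(\bV_1,\dots,\bV_t)\ne Y\}\le(M-1)\Lambda(\rho)^t .
\]
{\bf b)} If $\EXP_j\{(h_\ell(\bV_1)-h_j(\bV_1))^2\}\le v$ for all $j\ne\ell$, where
$v>\delta^2$, then one can take
\[
\beta=\frac{\delta}{\sqrt{v(v-\delta^2)}},\qquad\rho=\sqrt{1-\delta^2/v}.
\]
{\bf c)} For all such $\lambda,\delta,v$, there is a problem with $M=2$ satisfying the
conditions of b), for which every decision has error probability at least
$\Lambda(\rho)^{t+o(t)}$.
\end{theorem}

\begin{proof}
Suppose that $\EXP_ju_{j,\ell}(\bV_1)\le\rho$ for all $j\ne\ell$.
By Markov's inequality and Lemmas \ref{op} and \ref{mob}, each sum in (\ref{rule}) is then
nonnegative with $\PROB_j$-probability at most $\Lambda(\rho)^t$.
So for a) and b) it is enough to bound this expectation.
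With $\xi=h_\ell(\bV_1)-h_j(\bV_1)$,
\begin{equation}\label{mean}
\EXP_ju_{j,\ell}(\bV_1)\le-\beta\delta+\EXP_j\sqrt{1+\beta^2\xi^2}.
\end{equation}

{\bf a)} One has $0\le(\sqrt{1+\beta^2\xi^2}-1)/\beta\le|\xi|$.
By dominated convergence, the right side of (\ref{mean}) is $1-\beta\delta+o(\beta)$ as
$\beta\to0$.

{\bf b)} By Jensen's inequality, the right side of (\ref{mean}) is at most
$-\beta\delta+\sqrt{1+\beta^2v}=\rho$.

{\bf c)} Put $a=(1+\delta/\sqrt v)/2$ and $b=1-a$, so that $\rho=2\sqrt{ab}$.
Let $Y$ be uniform, and take the persistent chains on $\{1,2\}$ with
\begin{equation}\label{bin}
\nu_1=(a,b),\qquad\nu_2=(b,a).
\end{equation}
The utilities $h_j(x)=\sqrt v\,(\IND_{x=j}-1/2)$ have the required moments.
Let $N_x$ and $R_x$ be the numbers of occurrences and of maximal runs of the symbol $x$.
The likelihood ratio of class $1$ to class $2$ is
\[
\kappa^{N_1-N_2}\Big(\frac{a}{b\kappa}\Big)^{R_1-R_2},
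\qquad\kappa=\frac{\lambda+\gamma a}{\lambda+\gamma b}\in(1,a/b].
\]
Since $|R_1-R_2|\le1$, this ratio is at most $a/b$ on the event $\{N_2>N_1\}$.
Hence the Bayes error probability is at least $\frac{b}{2a}\PROB_1\{N_2>N_1\}$, and
(\ref{ld}) completes the proof.
\end{proof}

Thus a finite first moment already suffices for an exponential rate.
For a comparison of constants, let $\lambda=0$.
Theorem 2b of \cite{AGW} assumes $\EXP_j|h_\ell(\bV_1)|^k\le c_1^kk!$ for all $k$, and gives
the exponent $-\log(1-y)$ with
\[
y=\tfrac12\big(\sqrt{4+\delta/c_1}-2\big)^2\le\delta^2/(32c_1^2).
\]
That assumption allows $v=8c_1^2$, whence $\rho\le1-2y\le(1-y)^2$.
So Theorem \ref{util} at least doubles the exponent.
If $|h_\ell|\le K$ and $\delta<2K$, then $v=4K^2$ gives the exponent
$-\frac12\log(1-\delta^2/(4K^2))$, which is optimal by the example in c).
In particular, the exponent $\delta^2/(2K^2)$ in Theorem 2a of \cite{AGW} should be read for
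utilities with values in $[0,K]$.

\section{Classification by densities}

Let $f_j$ be the density of $\nu_j$, and let $f_{j,t}$ be the density of
$(\bV_1,\dots,\bV_t)$ under $\PROB_j$, both with respect to dominating measures.
The maximum likelihood decision has error probability at most
\[
\max_j\sum_{\ell\ne j}\int\sqrt{f_{j,t}f_{\ell,t}} .
\]
For independent observations each integral equals $(\int\sqrt{f_jf_\ell})^t$, which gives
the Bhattacharyya bound recalled in \cite{AGW}.
This product formula has the following exact counterpart.

\begin{prop}\label{aff}
Assume that the observations are $\lambda$-dependent, and put $\rho=\int\sqrt{f_jf_\ell}$.
Then
\[
\int\sqrt{f_{j,t}f_{\ell,t}}\le\rho\,\Lambda(\rho)^{t-1}.
\]
For every $t$, $\lambda$ and $\rho$, equality holds for the persistent chains with marginals
(\ref{bin}), where $a+b=1$ and $2\sqrt{ab}=\rho$.
\end{prop}

\begin{proof}
For $\tau>0$ put
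\[
u=\sqrt{\frac{f_\ell+\tau f_j}{f_j+\tau f_\ell}},\qquad
r=\int\sqrt{(f_\ell+\tau f_j)(f_j+\tau f_\ell)},
\]
with $u=1$ where both densities vanish.
Then $\EXP_ju(\bV_1)\le r$ and $\EXP_\ell\{1/u(\bV_1)\}\le r$.
With $u_i=u(\bV_i)$, let
\[
W=\sqrt{u_1u_t}\,\prod_{i=1}^{t-1}\sqrt{S_r(u_i)S_r(u_{i+1})}.
\]
Lemma \ref{mob} and (\ref{ends}) with $\phi=\sqrt u$ give $\EXP_jW\le r\Lambda(r)^{t-1}$.
Replacing $u$ by $1/u$ turns $W$ into $1/W$, so $\EXP_\ell\{1/W\}$ obeys the same bound.
By the Cauchy--Schwarz inequality,
\[
\int\sqrt{f_{j,t}f_{\ell,t}}\le\sqrt{\EXP_jW\cdot\EXP_\ell\{1/W\}}\le r\Lambda(r)^{t-1}.
\]
As $\tau\to0$, dominated convergence gives $r\to\rho$.

For the chains (\ref{bin}), consider the entrywise geometric mean of the two transition
matrices. Its diagonal entries are $\sqrt{\lambda+\gamma^2\rho^2/4}$ and its other entries
are $\gamma\rho/2$, so both row sums equal $\Lambda(\rho)$.
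Summing over all paths gives $2\sqrt{ab}\,\Lambda(\rho)^{t-1}$.
\end{proof}

This exponent can be achieved without knowing the joint densities.
Suppose that the $f_j$ are positive and $\int\sqrt{f_jf_\ell}\le\rho<1$ for all $j\ne\ell$.
Then $u_{j,\ell}=\sqrt{f_\ell/f_j}$ satisfies $u_{\ell,j}=1/u_{j,\ell}$ and
$\EXP_ju_{j,\ell}(\bV_1)\le\rho$.
By the first step in the proof of Theorem \ref{util}, the rule (\ref{rule}) with this choice
has error probability at most $(M-1)\Lambda(\rho)^t$ for all $\lambda$-dependent observations.

\end{document}
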